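# Least violations and residual value functions of convex *QCQPs*

Claude

*Autonomous unpublished manuscript*

**Abstract** Infeasible interior-point methods for convex quadratically constrained quadratic programs (*QCQPs*) shift the constraints by a residual, and they may report a least violation when no feasible point exists. We ask which numbers, and which functions of the residual, can arise. For rational data, the finite optimal values are exactly the algebraic numbers that are the smallest real root of their minimal polynomial. The least violations of infeasible problems are exactly the positive numbers of this kind. Thus $\sqrt[3]{2}$ occurs and $\sqrt2$ does not. For real data, we consider a non-affine convex analytic function whose graph consists of nonsingular points of an irreducible algebraic hypersurface. We assume that it has a positive definite Hessian or depends on one variable. It is a value function on all boxes in its open convex domain if and only if no nonsingular real point of the hypersurface lies below a tangent hyperplane of the graph and, in one variable, every order of contact with a tangent is a power of two. Likewise, a convex body with positively curved boundary made of such points is a projection of a convex *QCQP* feasible set if and only if it contains all nonsingular real points of the hypersurface.

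**Keywords** Quadratically constrained quadratic programming, Infeasible central path, Least violation, Value function, Extended formulations, Sums of squares.

**AMS 2020 subject classifications** 90C20, 90C25, 90C31, 14P10

## 1. Introduction

The optimal value of a convex program, viewed as a function of the right-hand side, measures the price of feasibility. It also shows what a class of programs can model. For linear and convex quadratic programming the picture is classical: rational data give rational optimal values, and value functions are piecewise linear or piecewise quadratic [2].

Conic programs are far more expressive. Second-order cones represent all convex rational powers [4], and they can force a variable to equal an irrational square root [5]. Helton and Vinnikov [10] showed that a smooth plane curve bounds a set defined by a linear matrix inequality only through the *innermost* of its nested ovals. With auxiliary variables, the position of the other ovals no longer matters. Helton and Nie [9] obtained semidefinite representations of semialgebraic convex bodies with nonsingular, positively curved boundary. Scheiderer proved that second-order cones suffice for such bodies [16] and for every closed convex semialgebraic set in the plane [15].

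Convex *QCQPs* lie between these two cases, and less is known about them. Their finite optimal values are attained [12], their generic algebraic degree is known [13], and they satisfy error bounds with dyadic exponents [19]. Del Pia and Poskin [7] described the sets representable with one convex quadratic inequality. Roshchina and Tunçel [14] showed that several such inequalities can produce any pattern of facial dimensions. Irrational minimizers of convex polynomials are discussed in [18]. To our knowledge, neither the optimal values nor the value functions of convex *QCQPs* have been characterized.

We meet this question in the infeasible method of Selamat, Laouar and Brahimi [17] for the problem

$$\min_{x\in\mathbb R^n} f(x)\quad\text{subject to}\quad g_i(x)\le0,\quad i=1,\dots,m. \tag{P}$$

Here $f(x)=\frac12x^\top Q_0x+c_0^\top x+d_0$ and $g_i(x)=\frac12x^\top Q_ix+c_i^\top x+d_i$, with all $Q_i\succeq0$. From a start $(x^0,s^0)$ with $s^0>0$, their infeasible central path satisfies

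$$g(x)+s=\nu\,\mathbf r_p^0,\qquad s>0,\qquad \mathbf r_p^0=g(x^0)+s^0,$$

while $\nu$ decreases from $1$. The best objective value available at level $\nu$ is

$$v(\nu)=\inf\{f(x):g(x)\le\nu\,\mathbf r_p^0\}.$$

If (P) is infeasible, the path cannot pass the *breakdown level* $\nu^\star$, and the method turns to minimizing the total violation, whose minimum is the *least violation* $\delta^\star$:

$$\nu^\star=\min\{\nu\ge0:\ g(x)\le\nu\,\mathbf r_p^0\text{ for some }x\},\qquad \delta^\star=\min_x\sum_{i=1}^m\max(g_i(x),0).$$

Which numbers $\delta^\star$ and $\nu^\star$, and which functions $v$, can occur? We use only these definitions from [17]. Our contributions are the following.

- We determine the finite optimal values, least violations and breakdown levels of convex *QCQPs* over any subfield of $\mathbb R$ (Theorem 1 and Corollary 1). No regularity assumption is needed.
- We find an obstruction that conic programs do not have. Each nonsingular piece of a value function restricts the position of *all other real branches* of its algebraic equation (Theorem 2). For instance, $1/\nu$, $\nu^3$ and $\sqrt{1+\nu^2}$ are not value functions on any interval of positive numbers.
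- For graphs made of nonsingular points, we prove that this is the only obstruction when the Hessian is positive definite. In one variable there is exactly one more: orders of contact must be powers of two (Theorem 3).
- We obtain the same characterization for convex bodies bounded by nonsingular points of an irreducible hypersurface, in the plane or under positive curvature (Theorem 4). Among nested ovals of an irreducible curve, only the *outermost* can bound a representable set.

Section 2 relates value functions to projections. Section 3 treats optimal values, and Section 4 treats value functions. Section 5 gives examples, and Section 6 concludes.

## 2. Value functions and shadows

This section translates the question into geometry and introduces the relaxation used in our constructions. A *box* is a product of compact intervals of positive length.

### 2.1. Projections of feasible sets

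**Definition 1.** A set $S\subset\mathbb R^d$ is a *shadow* if $S=\pi(K)$, where $\pi$ is affine and $K$ is defined by finitely many convex quadratic inequalities. A real function $v$ is a *value function* on a box $B$ if, for some problem (P) and some matrix $R$,

$$v(u)=\inf\{f(x):g(x)\le Ru\}\qquad\text{for all }u\in B.$$

Affine inequalities, and hence affine equations, are allowed as constraints. The first lemma is essentially known [12].

**Lemma 1.** *Every nonempty shadow has a representation in which $\pi|_K$ is proper. Hence shadows are closed, and a finite optimal value of (P) is attained.*

*Proof.* If $\pi|_K$ is not proper, then $K$ has a recession direction $e\ne0$ along which $\pi$ is constant. It satisfies $Q_ie=0$ and $c_i^\top e\le0$ for every constraint. Constraints with $c_i^\top e<0$ can be met by moving far along $e$, and the others are invariant along $e$. Deleting the former and restricting to $e^\perp$ leaves the image unchanged and lowers the dimension. The first claim follows by induction. For attainment, apply closedness to $\{y: f(x)\le y,\ g(x)\le0\text{ for some }x\}$. □

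**Lemma 2.** *A Lipschitz function $v$ on a box $B$ is a value function if and only if its epigraph is a shadow. In that case the program can be chosen to satisfy Slater's condition for every $u$.*

*Proof.* By Lemma 1, the epigraph of a value function is the projection of $\{(u,y,x):u\in B,\ f(x)\le y,\ g(x)\le Ru\}$.

Conversely, let the epigraph be $\pi(K)$, with $\pi=(\pi_u,\pi_y)$. A constraint that is active at a relative interior point of $K$ vanishes on the affine hull of $K$. After restricting to this hull and deleting such constraints, $K$ has a Slater point. Let $M$ be a Lipschitz constant of $v$ for the maximum norm. Then

$$v(u)=\min\{\pi_y(x)+M\xi:\ x\in K,\ \ \pm\pi_u(x)_i-\xi\le\pm u_i\ \text{ for all }i\},$$

and this program is strictly feasible for every $u$. □

For one parameter, a strictly feasible point $x^0$ at $u=1$ gives the start $s^0=R-g(x^0)>0$, with $\mathbf r_p^0=R$. So each such value function is a function $v(\nu)$ of Section 1.

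### 2.2. A relaxation by squared increments

The next construction keeps only the convex quadratic part of the moment relaxations of Lasserre [11] and of Gouveia, Parrilo and Thomas [8].

**Lemma 3.** *Let $\mathcal B$ be a finite set of real functions on a nonempty set $X\subset\mathbb R^d$. There is a shadow $G\supset X$ on which an affine function $T$ is nonnegative whenever*

$$T|_X=\sum_{b\in\mathcal B}\lambda_b(b-\beta_b)^2\qquad\text{for some }\lambda_b\ge0,\ \beta_b\in\mathbb R .$$

*Proof.* Let $E$ be the space of functions on $X$ spanned by $1$, the coordinates $z_i$, and all $b$ and $b^2$. Put

$$K=\{L\in E^*:\ L(1)=1,\ \ L(b)^2\le L(b^2)\text{ for all }b\in\mathcal B\},\qquad \pi(L)=(L(z_i))_{i\le d}.$$

Point evaluations lie in $K$, so $G=\pi(K)$ contains $X$. For $L\in K$ we have $T(\pi(L))=L(T|_X)\ge\sum\lambda_b(L(b)-\beta_b)^2\ge0$. □

## 3. Optimal values and least violations

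In this section $\mathbb K$ is a subfield of $\mathbb R$. The main case is $\mathbb K=\mathbb Q$, but Section 4 needs larger fields.

**Definition 2.** A real number is *leftmost over $\mathbb K$* if it is algebraic over $\mathbb K$ and is the smallest real root of its minimal polynomial over $\mathbb K$.

**Lemma 4.** *Let (P) have data in $\mathbb K$ and finite optimal value $\alpha$. There is a set $Z\subset\mathbb R^n$, defined by polynomial equations over $\mathbb K$, on which $f$ has minimum $\alpha$ and a unique minimizer.*

*Proof.* Let $x^\star$ be a relative interior point of the optimal set $X^\star$, and let $I$ index the constraints active at $x^\star$. Put

$$N=\{e:\ Q_ie=0,\ c_i^\top e=0\ \text{ for all }i\in I\cup\{0\}\}.$$

This subspace is defined over $\mathbb K$. The functions $f$ and $g_i$, $i\in I$, are invariant under translation by $N$. They are also constant on $X^\star$, because each is convex and attains its maximum over $X^\star$ at $x^\star$. Since $Q_i\succeq0$, it follows that $X^\star\subset x^\star+N$.

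Suppose that $f(x)\le\alpha$ and $g_i(x)\le0$ for $i\in I$. The points of the segment $[x^\star,x]$ near $x^\star$ are then optimal, so $x\in x^\star+N$. Hence $Z=\{x\in N^\perp: g_i(x)=0,\ i\in I\}$ has the required property. The minimizer is the orthogonal projection of $x^\star$ onto $N^\perp$. □

**Lemma 5.** *Let $\alpha$ be leftmost over $\mathbb K$. There are an affine function $\ell$ and finitely many convex quadratics $h_j$, all over $\mathbb K$, together with reals $\lambda_j\ge0$ and a point $x^\star$, such that*

$$\ell+\sum_j\lambda_jh_j\ge\alpha\ \text{ everywhere},\qquad \ell(x^\star)=\alpha,\qquad h_j(x^\star)=0. \tag{1}$$

*Proof.* If $\alpha\in\mathbb K$, take $\ell\equiv\alpha$ and no $h_j$. Otherwise let $q$ be the minimal polynomial of $\alpha$, of degree $k$. Evaluation at its roots, with $\alpha$ first, gives an isomorphism

$$E=\mathbb R[\tau]/(q)\cong\mathbb R\times\mathbb R^{r}\times\mathbb C^{r'}.$$

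The elements $(b-b(\alpha))^2$ with $b\in\mathbb Q[\tau]$ form a dense subset of the cone $\{0\}\times\mathbb R_+^r\times\mathbb C^{r'}$. The convex cone that they generate therefore contains its relative interior. Because $\alpha$ is leftmost, $\tau-\alpha$ lies in that relative interior. Thus

$$\tau-\alpha=\sum_j\lambda_j(b_j-b_j(\alpha))^2\ \text{ in }E,\qquad b_j\in\mathbb Q[\tau],\quad\lambda_j\ge0 .$$

For $x\in\mathbb R^{k-1}$, define $L_x\in E^*$ by $L_x(1)=1$ and $L_x(\tau^i)=x_i$ for $1\le i<k$. Set $\ell(x)=x_1$ and $h_j(x)=L_x(b_j)^2-L_x(b_j^2)$. These have coefficients in $\mathbb K$. Applying $L_x$ to the last identity gives

$$\ell(x)+\sum_j\lambda_jh_j(x)=\alpha+\sum_j\lambda_j\big(L_x(b_j)-b_j(\alpha)\big)^2 .$$

Finally, take $x^\star=(\alpha,\dots,\alpha^{k-1})$. □

**Theorem 1.** *A real number is the optimal value of a convex QCQP with data in $\mathbb K$ if and only if it is leftmost over $\mathbb K$. The program can be chosen to satisfy Slater's condition.*

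*Proof.* **Necessity.** Let $\alpha$ be the optimal value, and take $Z$ from Lemma 4, with unique minimizer $\bar x$. The point $\bar x$ is definable over $\mathbb K$. By the Tarski–Seidenberg theorem [6], $\mathbb L=\mathbb K(\bar x)$ is therefore a finite extension of $\mathbb K$. It contains $\alpha=f(\bar x)$.

Every $\mathbb K$-embedding $\iota:\mathbb L\to\mathbb R$ maps $\bar x$ into $Z$. Therefore

$$\iota(\alpha)=f(\iota\bar x)\ge\alpha,\quad\text{with equality only if }\iota\text{ is the inclusion}. \tag{2}$$

So exactly one $\mathbb K(\alpha)$-embedding of $\mathbb L$ into $\mathbb C$ is real. The others come in conjugate pairs, and hence $[\mathbb L:\mathbb K(\alpha)]$ is odd.

Let $\alpha'$ be a real root of the minimal polynomial of $\alpha$. It defines an embedding $\mathbb K(\alpha)\to\mathbb R$. This embedding sends the minimal polynomial of a primitive element of $\mathbb L$ over $\mathbb K(\alpha)$ to a real polynomial of odd degree, which has a real root. The embedding thus extends to $\iota:\mathbb L\to\mathbb R$, and (2) gives $\alpha'\ge\alpha$.

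**Sufficiency.** Take the functions of Lemma 5 and a positive integer $M\ge\sum\lambda_j$. Let $g$ be the list consisting of $\ell$ and all $\ell+Mh_j$. Then $\ell+\sum\lambda_jh_j$ is a convex combination of the $g_i$, so (1) gives

$$\min_x\max_ig_i(x)=\alpha. \tag{3}$$

The program $\min\{y:g_i(x)\le y\text{ for all }i\}$ is strictly feasible and has value $\alpha$. □

**Corollary 1.** *For infeasible problems (P) with data and starting point in $\mathbb K$, the least violations are exactly the positive leftmost numbers over $\mathbb K$. The breakdown levels are exactly the leftmost numbers in $(0,1)$.*

*Proof.* Both quantities are optimal values of convex *QCQPs* over $\mathbb K$. They are positive because they are attained, and $\nu^\star<1$ because $s^0>0$.

Conversely, let $\alpha>0$ be leftmost. By (1), the system $\ell\le0$, $Mh_j\le0$ has least violation $\alpha$. If $\alpha<1$, take $g$ as in (3), choose a rational $x^0$ with all $g_i(x^0)<1$, and put $s_i^0=1-g_i(x^0)$. Then $\mathbf r_p^0=(1,\dots,1)$ and $\nu^\star=\alpha$. □

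**Remark 1.** We have $\min\{x:x^2\le2\}=-\sqrt2$. By Theorem 1, this number is not the maximum of any rational concave quadratic under rational convex quadratic constraints. So convex *QCQPs* have no exact dual of their own form over the same field.

## 4. Characterization of value functions

Throughout this section $d\ge2$, the polynomial $p\in\mathbb R[z_1,\dots,z_d]$ is irreducible over $\mathbb R$, and

$$V=\{z\in\mathbb R^d:\ p(z)=0,\ \nabla p(z)\ne0\}$$

is its set of nonsingular real zeros. This set may be disconnected or unbounded. For $d=2$, the *order of contact* at a point of $V$ is the order to which the equation of the tangent line vanishes along $V$ there.

### 4.1. Two necessary conditions

**Theorem 2.** *Let a shadow $S$ coincide with $\{p\ge0\}$ near a point $z^0\in V$. Then $\nabla p(z^0)^\top(z-z^0)\ge0$ for every $z\in V$.*

*Proof.* Suppose that $z^1\in V$ violates the inequality. Then $p$ is not affine, so by irreducibility no nonempty open subset of $V$ lies in a hyperplane. After moving $z^0$ slightly within $V$, we may also assume that $\nabla p(z^1)^\top(z^0-z^1)\ne0$.

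For $(a,b)=(z^1,z^0-z^1)$, the polynomial $\tau\mapsto p(a+\tau b)$ has simple roots at $0$ and $1$, with positive derivative at $1$. For all nearby $(a,b)$, it has roots $\tau_0<\tau_1$ close to $0$ and $1$. The set $\{\tau:a+\tau b\in S\}$ is an interval that agrees with $[\tau_1,\infty)$ near $\tau_1$. Hence

$$\tau_1=\min\{\tau:\ a+\tau b\in S\}.$$

Let $\mathbb K_0$ be the field generated by the coefficients of $p$ and of a representation of $S$. It is countable, so we can choose the coordinates of $a$ and $b$ algebraically independent over $\mathbb K_0$. The polynomial $p(a+\tau b)$ is irreducible in $\mathbb K_0[a,b,\tau]$, as the invertible substitution $a\mapsto a-\tau b$ shows. By Gauss's lemma it is irreducible over $\mathbb K=\mathbb K_0(a,b)$.

So $\tau_1$ is not leftmost over $\mathbb K$, although it is the optimal value of a convex *QCQP* over $\mathbb K$. This contradicts Theorem 1. □

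The error bounds of Wang and Pang [19] bound flatness by a power of two. We need the exact order to be a power of two, also after projection.

**Lemma 6.** *Let a shadow $S\subset\mathbb R^2$ coincide near the origin with $\{(u,y):y\ge v(u)\}$, where $v(u)=\gamma u^r+o(u^r)$, $\gamma>0$ and $r\ge2$ is an integer. Then $r$ is a power of two.*

*Proof.* Write $S=\pi(K)$ as in Lemma 1. For small $\varepsilon>0$, let $x(\varepsilon)$ be the point of least norm in $K$ that is mapped to $(\varepsilon,v(\varepsilon))$. This curve is bounded and semialgebraic, so it has a convergent Puiseux expansion. After translating its limit to the origin, $\pi=(\pi_u,\pi_y)$ is linear and

$$x(\varepsilon)=\sum_{j\ge1}\varepsilon^{\alpha_j}x^j,\qquad0<\alpha_1<\alpha_2<\cdots .$$

Write the constraints active at $0$ as $\|B_ix\|^2\le\ell_i(x)$, with $\ell_i$ linear. For a linear map $\Lambda$, let $\alpha(\Lambda)$ be the first exponent $\alpha_j$ with $\Lambda x^j\ne0$, or $\infty$ if there is none. Then

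$$\alpha(\ell_i)\le2\alpha(B_i),\qquad\alpha(\pi_u)=1,\qquad\alpha(\pi_y)=r .$$

For each of $\ell_i,\pi_u,\pi_y$, the first nonzero coefficient, if there is one, is positive.

Put $\widehat\alpha=2^{\lceil\log_2\alpha\rceil}$. This rounding is monotone and commutes with doubling. Choose $J$ so that $\alpha_J$ is at least every finite exponent of the maps $\ell_i,B_i,\pi_u,\pi_y$, and set

$$\tilde x(\varepsilon)=\kappa\sum_{j\le J}\theta^j\varepsilon^{\widehat\alpha_j}x^j .$$

Fix $\theta>0$ so small that, for each of our functionals, the first nonzero term dominates the others for all $\varepsilon\in(0,1]$. There are then constants $c,C>0$, independent of $\kappa$ and $\varepsilon$, such that

$$c\kappa\varepsilon^{\widehat\alpha(\ell)}\le\ell(\tilde x)\le C\kappa\varepsilon^{\widehat\alpha(\ell)}\quad(\ell=\ell_i,\pi_u,\pi_y),\qquad \|B_i\tilde x\|^2\le C\kappa^2\varepsilon^{2\widehat\alpha(B_i)},$$

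where $\varepsilon^\infty$ means $0$. Since $\widehat\alpha(\ell_i)\le2\widehat\alpha(B_i)$, a small fixed $\kappa>0$ makes $\tilde x(\varepsilon)$ satisfy all constraints, active or not. Its image has $u$ of order $\varepsilon$ and $y$ of order $\varepsilon^{\widehat r}$. The inequality $y\ge v(u)$ forces $\widehat r\le r$, so $r=\widehat r$. □

### 4.2. Sums of squares on the hypersurface

We now prepare the converse. Choose affine coordinates $z=(u,y)\in\mathbb R^{d-1}\times\mathbb R$ in which $0\in V$ and the tangent hyperplane at $0$ is $\{y=0\}$. Then $u$ is an analytic chart of $V$ near $0$.

Let $\mathcal A$ be the ring of functions on $V$ that are quotients of polynomials with a denominator that has no zero on $V$. We say that $F$ *dominates* $h$ if $|h|\le CF$ on $V$ for some constant $C$.

**Definition 3.** A function $F\in\mathcal A$ is *admissible* if $F(0)=0$ and the following conditions hold.

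1. For every $\rho>0$ there is $c>0$ such that $F\ge c\|z\|$ on $V\cap\{\|z\|\ge\rho\}$.
2. If $d\ge3$, then $F\ge c\|z\|^2$ on $V$ near $0$, for some $c>0$.

Its *order* is its order of vanishing at $0$ in the chart $u$. The order is even, and it equals $2$ when $d\ge3$.

We use the Krivine–Stengle theorem [6, Corollary 4.4.3]: if a polynomial $q$ is nonnegative on a real algebraic set, then $\Sigma_1q=q^{2k}+\Sigma_2$ on that set, for some integer $k\geq 0$ and sums of squares of polynomials $\Sigma_1,\Sigma_2$.

**Lemma 7.** *Every admissible function is a sum of squares in $\mathcal A$.*

*Proof.* Identify $V$ with the algebraic set $\{(z,\xi):p(z)=0,\ \xi\|\nabla p(z)\|^2=1\}$. A nonnegative element of $\mathcal A$ has the form $q/e^2$ with $q\ge0$ on $V$. Wherever $q>0$, we have

$$q=\frac{\Sigma_1\,q^2\,(q^{2k}+\Sigma_2)}{(q^{2k}+\Sigma_2)^2}. \tag{4}$$

In particular, every strictly positive element of $\mathcal A$ is a sum of squares in $\mathcal A$. Now let $F$ be admissible.

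**Case $d=2$.** By (4), $F=\sum(n_j/e_j)^2$ on $V\setminus\{0\}$, with polynomials $e_j$ that have no zero there. Each quotient is bounded near $0$. The local ring of the curve at $0$ is a discrete valuation ring with uniformizer $u$. Hence $n_je_j'\equiv n_j'e_j \pmod p$ for polynomials $n_j',e_j'$ with $e_j'(0)\ne0$. The element $(n_je_j+n_j'e_j')/(e_j^2+e_j'^2)$ of $\mathcal A$ extends $n_j/e_j$, and the identity holds at $0$ by continuity.

**Case $d\ge3$.** Write $F=q/e^2$. Subtracting a constant multiple of $p$ from $q$ gives $\nabla q(0)=0$. The Hessian of $q$ at $0$ is then positive definite on $\{y=0\}$. Adding a large multiple of $p^2$ makes it positive definite on $\mathbb R^d$. Thus $F=z^\top M_0z$ for a symmetric matrix $M_0$ over $\mathcal A$ with $M_0(0)\succ0$.

Put $\vartheta=N(1+\|M_0\|_F^2)$ and $M=M_0+\vartheta FI$. Since $F$ is bounded away from zero outside each neighborhood of $0$, we have $M\succ0$ on all of $V$ for large $N$. Moreover,

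$$F=\frac{z^\top Mz}{1+\vartheta\|z\|^2}.$$

The leading principal minors of $M$ are positive on $V$, so $M$ has an $LDL^\top$ factorization over $\mathcal A$. This writes $F$ as a combination of squares whose coefficients are strictly positive elements of $\mathcal A$. Those coefficients are sums of squares by (4). □

**Lemma 8.** *Let $F$ be admissible, and let $H\subset\mathcal A$ be a finite-dimensional space of functions dominated by $F$. There is a vector $w$ over $\mathcal A$ such that $F=\|w\|^2$ and every $h\in H$ is a real quadratic form in $w$, depending linearly on $h$.*

*Proof.* Choose $h_1,\dots,h_r$ spanning $H$, with $r\ge1$ and $|h_i|\le F/2$. The $2r$ functions $(F\pm h_i)/(2r)$ are admissible and add up to $F$. Write each as a sum of squares by Lemma 7, and collect all the squared functions in $w$. Each $h_i$ is a multiple of the difference of two of these sums. Choose the forms on a basis of $H$ and extend linearly. □

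### 4.3. Tangent functions as sums of squared increments

For $F\in\mathcal A$ and $t\in V$ near $0$, define functions on all of $V$ by

$$\Delta_tF=F-F(t),\qquad D_tF=F-F(t)-\nabla_uF(t)^\top(u-u(t)),$$

where the gradient is taken in the chart $u$. Thus $D_ty$ is the affine function that defines the tangent hyperplane at $t$. The linear operator $D_t$ annihilates the coordinates $u_i$, and direct expansion gives

$$D_t(FG)=\Delta_tF\,\Delta_tG+F(t)\,D_tG+G(t)\,D_tF. \tag{5}$$

For a finite set $\mathcal B\subset\mathcal A$, let $\mathcal C_t(\mathcal B)$ be the convex cone generated by the functions $(\Delta_tb)^2$, $b\in\mathcal B$. A symmetric matrix $P$ close to $I$ is diagonally dominant. As in [1], its quadratic form is a nonnegative combination of the forms $\xi_i^2$ and $(\xi_i\pm\xi_j)^2$. For such $P$ and any vector $w$ over $\mathcal A$,

$$(\Delta_tw)^\top P\,\Delta_tw\in\mathcal C_t(\{w_i,\ w_i\pm w_j\}). \tag{6}$$

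**Definition 4.** An admissible $F$ is *stable* if the following holds for every finite-dimensional space $H\subset\mathcal A$ of functions dominated by $F$. There is a finite $\mathcal B\subset\mathcal A$ such that $D_t(F+h)\in\mathcal C_t(\mathcal B)$ for all $(t,h)\in V\times H$ near $(0,0)$.

**Lemma 9.** *An admissible function of order $2$ is stable.*

*Proof.* Let $F$ and $H$ be given.

**Step 1: A vector $w$ with $F=\|w\|^2$.** Put

$$\eta=\frac{\|z\|^2}{1+\|z\|^2},\qquad\omega'=(1-\eta)z,\qquad\omega=(\omega',\eta),\qquad a=(1-\eta,\omega',\omega).$$

Then $\|\omega\|^2=\eta$ and $\|a\|=1$. The entries of $a$ span the affine functions of $\omega$.

The function $F$ dominates $\eta$ and each $\eta u_i$. Choose $\varepsilon>0$ with $2\varepsilon\eta\le F$. Apply Lemma 8 to $F-\varepsilon\eta$ and the span of $H$ and the $\eta u_i$. This gives $F-\varepsilon\eta=\|c\|^2$, so $c(0)=0$.

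Substituting $z=\omega'/(1-\eta)$ and clearing denominators, write $c_j=n_j(\omega)/e_j(\omega)$ with polynomials satisfying $n_j(0)=0$ and $e_j(0)=1$. In the same way, $(1-\eta)^{\deg p}p(z)$ is a polynomial $\tilde p(\omega)$. It has no constant term, and its linear part is a nonzero multiple of $\omega_d$. Let $k$ exceed the degrees of all these polynomials, and set

$$w=\big(c,\ \sqrt\varepsilon\;\omega\otimes a^{\otimes(k-1)}\big).$$

Then $F=\|w\|^2$. The span $W$ of the entries of $w$ contains every monomial in $\omega$ of degree $1,\dots,k$.

**Step 2: A quadratic equation for $w$.** Let $W^2$ be the span of the products of two elements of $W$, and let $Y=\operatorname{span}(u_1,\dots,u_{d-1})+W^2$. The following functions lie in $Y$, in this order:

- the monomials in $\omega$ of degree $2,\dots,k$, and $\eta=\|\omega\|^2$;
- $\omega_d$, because $\tilde p(\omega)=0$ on $V$;
- $\omega_i=u_i-\eta u_i$ for $i<d$, because $\eta u_i$ is a quadratic form in $c$;
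- $c_j=n_j(\omega)+(1-e_j(\omega))\,c_j$.

Hence $W\subset Y$. In other words, $w=Au+B(w,w)$ for a real matrix $A$ and a symmetric bilinear map $B$.

**Step 3: Perturbation.** Applying (5) to this equation gives

$$D_tw=B(\Delta_tw,\Delta_tw)+2B(w(t),D_tw).$$

Since $w(t)\to0$, we can solve for $D_tw$ when $t$ is small. Each entry of $D_tw$ is then a quadratic form in $\Delta_tw$, with coefficients that stay bounded as $t\to0$.

Write $F+h=w^\top P_hw$, with $P_h$ symmetric and $P_h\to I$ as $h\to0$. By (5),

$$D_t(F+h)=(\Delta_tw)^\top P_h\,\Delta_tw+2\,w(t)^\top P_h\,D_tw .$$

This is a quadratic form in $\Delta_tw$ whose matrix tends to $I$ as $(t,h)\to(0,0)$. Now apply (6). □

**Lemma 10.** *If $d=2$, an admissible function whose order is a power of two is stable.*

*Proof.* We use induction on the order, starting from Lemma 9. Let $F$ have order $2r$, where $r\ge2$ is a power of two, and let $H$ be given.

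**Step 1: An approximate square root.** Near $0$ we have $F=u^{2r}(\gamma+\gamma'u+O(u^2))^2$ with $\gamma>0$. Put

$$\chi_0=\frac{u^r(\gamma+\gamma'u)}{(1+\|z\|^2)^r}.$$

The ratio $(1+u^2)\chi_0^2/F$ is bounded on $V\setminus\{0\}$ and equals $1+O(u^2)$ near $0$. It is therefore at most $1+N\|z\|^2$ for some $N\ge1$. Set

$$\chi=\frac{\chi_0}{1+N\|z\|^2},\qquad F_0=F-(1+u^2)\chi^2 .$$

Then $F_0\ge\eta F$, with $\eta$ as in Lemma 9, and $F_0=O(u^{2r+2})$. So $F_0$ is admissible of order $2r+2$.

Each $h\in H$ vanishes to order at least $2r$. It therefore has a decomposition, linear in $h$,

$$h=\beta\chi^2+\beta'u\chi^2+h_0,\qquad \beta,\beta'\in\mathbb R,\qquad h_0=O(u^{2r+2}).$$

The remainder $h_0$ is dominated by $F$. By its order at $0$, it is also dominated by $\eta F$, and hence by $F_0$. Apply Lemma 8 to $F_0$ and these remainders to get $F_0=\|c\|^2$. With $w=(\chi,u\chi,c)$ we obtain

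$$F=\|w\|^2,\qquad F+h=w^\top P_hw,\qquad P_h\to I\ \text{ as }h\to0 .$$

Since $c=O(u^{r+1})$, we also have $w(t)/\chi(t)\to(1,0,\dots,0)$ as $t\to0$.

**Step 2: Halving the order.** The function $\chi$ is bounded, and it is positive near $0$ except at $0$ itself. For a large constant $M$, the function $F_1=2\chi+MF$ thus satisfies $F_1\ge F$. It is admissible of order $r$, and so it is stable by induction. It dominates $\sqrt F$, and hence the span $W$ of the entries of $w$.

For small $t\ne0$, put $\sigma=\chi(t)>0$ and $P=P_h-M\sigma I$. Then $F+h=w^\top Pw+M\sigma F$, and (5) gives

$$D_t(F+h)=(\Delta_tw)^\top P\,\Delta_tw+\sigma\,D_t(F_1+h_1),\qquad h_1=\frac2\sigma\,w(t)^\top Pw-2\chi\in W .$$

As $(t,h)\to(0,0)$, we have $P\to I$ and $h_1\to0$ in $W$. The first term is covered by (6), and the second by the stability of $F_1$. For $t=0$ we have $D_0(F+h)=w^\top P_hw$, and (6) applies directly. □

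**Lemma 11.** *Let $V$ be the graph $y=v(u)$ near $0$, and suppose that $D_ty\ge0$ on $V$ for all $t$ near $0$. Suppose also that $\nabla^2v(0)\succ0$, or that $d=2$ and the order of contact at $0$ is a power of two. Then there is a finite $\mathcal B\subset\mathcal A$ with $D_ty\in\mathcal C_t(\mathcal B)$ for all $t$ near $0$.*

*Proof.* By Lemmas 9 and 10, it suffices to show that $y$ is admissible. Choose a small $\delta>0$ such that $v(u)>0$ for $0<\|u\|\le\delta$. Let $C$ be the intersection of the half-spaces $\{D_ty\ge0\}$ over the points $t=(u,v(u))$ with $\|u\|\le\delta$. This closed convex set contains $V$. Its points with $\|u\|\le\delta$ satisfy $y\ge v(u)$.

For $0<\rho\le\delta$, the function $y$ therefore has a positive minimum $c\rho$ on $C\cap\{\|z\|=\rho\}$. Scaling toward $0\in C$ gives $y\ge c\|z\|$ on $C\cap\{\|z\|\ge\rho\}$. This is the first condition of Definition 3. The second follows from $\nabla^2v(0)\succ0$. □

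### 4.4. The representation theorems

**Theorem 3.** *Let $v$ be a non-affine convex analytic function on an open convex set $O\subset\mathbb R^{d-1}$, with graph contained in $V$. Assume that $\nabla^2v\succ0$ on $O$ or that $d=2$. Then $v$ is a value function on every box in $O$ if and only if:*

1. *no point of $V$ lies strictly below a tangent hyperplane of the graph of $v$;*
2. *when $d=2$, the order of contact at every point of the graph is a power of two.*

*The programs can be chosen to satisfy Slater's condition for every $u$.*

*Proof.* The graph and $V$ are manifolds of the same dimension, so they coincide near each point of the graph. If $v$ is a value function on a box, its epigraph over the box is a shadow by Lemma 2. At interior points of the box, Theorem 2, applied to $p$ or $-p$, gives condition 1. Lemma 6 gives condition 2 after an affine change of coordinates.

Conversely, assume both conditions, and let $\Gamma$ be the graph over a box $B$. Apply Lemma 11 at each point of $\Gamma$. By compactness, a finite union $\mathcal B$ of the resulting sets serves for all $t\in\Gamma$. Lemma 3 with $X=V$ gives a shadow $G\supset\Gamma$ that lies on or above every tangent hyperplane of $\Gamma$. Thus $v(u)=\min\{y:(u,y)\in G\}$ for $u\in B$. The epigraph over $B$ is therefore a shadow, and Lemma 2 applies. □

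**Theorem 4.** *Let $S\subset\mathbb R^d$ be compact and convex, with nonempty interior and $\partial S\subset V$.*

1. *If all principal curvatures of $\partial S$ are positive, then $S$ is a shadow if and only if $V\subset S$.*
2. *If $d=2$, then $S$ is a shadow if and only if $V\subset S$ and the order of contact at every point of $\partial S$ is a power of two.*

*Proof.* By invariance of domain, $\partial S$ is open in $V$. The set $S$ is the intersection of its tangent half-spaces, so necessity follows from Theorem 2 and Lemma 6.

For sufficiency, Lemma 11, compactness and Lemma 3 give a shadow $G\supset\partial S$ that lies in every tangent half-space of $S$. Hence $G\subset S$. Since $G$ is convex, it also contains $\operatorname{conv}\partial S=S$. □

**Corollary 2.** *A polynomial whose Hessian is positive definite on all of $\mathbb R^k$ is a value function on every box. A non-affine convex polynomial $v$ on $\mathbb R$ is a value function on every compact interval if and only if each real zero of $v''$ has multiplicity of the form $2^j-2$.*

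*Proof.* Take $p=y-v(u)$ in Theorem 3. Then $V$ is the whole graph, so condition 1 follows from convexity. A zero of $v''$ of multiplicity $r-2$ is a point with order of contact $r$. □

**Remark 2.** Lemma 4 also holds for globally convex polynomials $f,g_i$ of any degree. Finite optimal values of such programs are attained [3], and a convex polynomial that is constant on a segment is invariant along its direction. One takes for $N$ the common invariant directions of $f$ and the active $g_i$. So the necessity in Theorem 1, and with it Theorem 2, extends to convex polynomial programs.

## 5. Examples

This section applies the results to explicit numbers, functions and sets.

**Example 1.** Let $\alpha=\sqrt[3]2$. The construction of Lemma 5, with $b=\tau,\ \tau^2,\ \tau^2-\tau$, gives the constraints

$$x_1^2\le x_2,\qquad x_2^2\le2x_1,\qquad(x_2-x_1)^2-2x_1-x_2+4\le0 .$$

All three are tight at $x^\star=(\alpha,\alpha^2)$. The first two imply $x\le x^\star$ componentwise. The gradient of the third at $x^\star$ has two negative entries, so $x^\star$ is the only feasible point. Thus $\sqrt[3]2$ is an optimal value with rational data. By Theorem 1, neither $\sqrt2$ nor $\sqrt[4]2$ is one, whatever the number of variables and constraints.

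**Example 2.** Table 1 classifies the convex rational powers on compact intervals in $(0,\infty)$. Here $a$ and $b$ are coprime positive integers.

Table 1. Value functions on compact intervals of positive numbers.

| Function | Real curve | Value function? |
|---|---|---|
| $\nu^{a/b}$, $a>b$ | $(\tau^b,\tau^a)$ | if and only if $a$ is even |
| $-\nu^{a/b}$, $a<b$ | $(\tau^b,-\tau^a)$ | if and only if $b$ is even |
| $\nu^{-a/b}$ | $(\tau^b,\tau^{-a})$ | never |
| $\sqrt{1+\nu^2}$ | $y^2-\nu^2=1$ | never |

All four functions have positive second derivative. In the first row with $a$ even, the curve is the graph of the convex function $|\nu|^{a/b}$. In the second row with $b$ even, the other branch lies directly above the graph. Theorem 3 applies in both cases.

For the remaining powers, the curve passes below any given tangent as $\tau\to-\infty$ or $\tau\to0^-$. In the last row, $(0,-1)$ lies below every tangent. Theorem 2 excludes these functions on every interval.

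**Example 3.** For $1\le\nu\le8$, the following program has optimal value $\nu^{4/3}$:

$$\begin{cases}\min\ x_3\\ x_1^2-x_2\le0,\\ (x_2-\frac23x_1)^2-\frac49x_2-x_3\le-\frac43\nu,\\ (x_2-\frac43x_1)^2-\frac{16}9x_2-x_3\le-\frac83\nu.\end{cases}$$

With $t=\nu^{1/3}$, the point $(t,t^2,t^4)$ is feasible. Let $L$ send $1,\tau,\tau^2,\tau^3,\tau^4$ to $1,x_1,x_2,\nu,x_3$. The constraints read $L(b_j)^2\le L(b_j^2)$ for $b_1=\tau$, $b_2=\tau^2-\frac23\tau$ and $b_3=\tau^2-\frac43\tau$. We have the identity

$$\tau^4-\tfrac43t\tau^3+\tfrac13t^4=\sum_{j=1}^3\lambda_j\big(b_j(\tau)-b_j(t)\big)^2,\qquad\lambda=\big(\tfrac29(3t^2-6t+4),\ 2-t,\ t-1\big)\ge0 .$$

Applying $L$ gives $x_3\ge t^4$. By Table 1, no convex *QCQP* does the same for $\nu^{3/2}$.

**Example 4.** Let $p=(u^2+y^2-1)(u^2+y^2-4)+\varepsilon u$, with $\varepsilon\ne0$ small. Its real zeros form two nonsingular, positively curved ovals, close to the circles of radii $1$ and $2$.

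The polynomial is irreducible over $\mathbb R$. Indeed, its quartic and cubic parts force any factorization to have the form $(u^2+y^2+\ell+a)(u^2+y^2-\ell+b)$, with $\ell$ linear. The quadratic part then gives $\ell=0$, and so $\varepsilon=0$.

By Theorem 4, the outer oval bounds a shadow and the inner oval does not. Both regions are second-order cone representable by [15].

**Example 5.** For even $r$, the curve $u^r+y^r=1$ has order of contact $r$ on the axes and $2$ elsewhere. By Theorem 4, the planar $\ell_r$ ball is a shadow exactly when $r$ is a power of two.

## 6. Conclusion

We have determined the numbers that occur as optimal values, least violations and breakdown levels of convex *QCQPs*: each is the smallest real root of its minimal polynomial. Applied along generic lines, this fact restricts value functions and projections of feasible sets. For nonsingular graphs and boundaries with positive curvature, the restriction is also sufficient. For nonsingular plane curves, it is sufficient together with the requirement that all orders of contact be powers of two.

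The sufficiency results do not cover singular points of the hypersurface, or vanishing curvature when $d\ge3$. They also give no bound on the number of constraints. These cases, and such a bound, remain open.
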